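# Universality of the M Step for Ensembles of Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of trees is a mixture of all the spanning tree distributions that share one set of pairwise marginals. Meilă and Jaakkola, who introduced the model, left open whether the function maximized in the M step of its EM algorithm has a unique local maximum. We show that the set of global maximizers can be homeomorphic to any finite simplicial complex, and that the M step is complete for the existential theory of the reals. Three observations of variables with at most three values suffice. With binary variables and strictly positive parameters there can be exponentially many local maxima, and it is NP-hard to come within a small constant per variable of the optimum. In contrast, the M step is a convex problem as soon as each variable has one value that the data never take. We also show that, for incomplete observations, the E step is NP-hard to approximate.

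## 1 Introduction

The best tree distribution for a data set can be found by counting pairs of values and computing a maximum spanning tree [Chow and Liu, 1968]. [Meilă and Jaakkola, 2000] showed that averaging over all trees is tractable too, and used this to define *ensembles of trees*. The tree structure is a hidden variable of this model, which suggests learning by EM [Dempster et al., 1977]. They noted that the E step is tractable. They had no exact method for the M step, and left open whether its objective has a unique local maximum.

To our knowledge the question has remained open. [Kirshner, 2007] derives EM for ensembles of copulas, where the one-variable marginals are fixed and the edges decouple. [Selvam et al., 2023] train the discrete model by stochastic gradients, under the name *mixture of all trees*. They prove NP-hardness for finding its mode, and for marginalization when negative parameters are allowed, but leave the case of true marginals open.

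Here we show that the M step is as hard as solving an arbitrary system of polynomial inequalities, and that its solution sets are as varied. Such *universality* theorems go back to [Mnëv, 1988]. The closest statistical example we know is nonnegative matrix factorization [Shitov, 2016]. In that model the difficulty comes from summing over the hidden variable, and the M step has a closed form. In ours the difficulty remains after the hidden variable has been filled in.

Section 2 defines the problem and section 3 identifies a convex case. Section 4 encodes linear constraints in an M step, and section 5 derives universality. Section 6 treats binary variables, positive parameters and approximation. Section 7 concerns the E step, and section 8 discusses what remains open.

## 2 Ensembles of trees and the M step problem

Let $V$ be a set of $n$ variables, with $v$ taking the values $1,\dots,r_v$. Weights $\beta_{uv}\ge0$ define a distribution $P(E)\propto\prod_{uv\in E}\beta_{uv}$ over spanning trees. The pairs with $\beta_{uv}>0$ form the *support graph*, assumed connected.

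A parameter set $\theta$ consists of a distribution $\theta_v$ for each variable and, for each edge of the support graph, a joint table $\theta_{uv}$ with marginals $\theta_u,\theta_v$. These sets form a polytope $\Theta$. We omit the tables of other pairs, which would only cause trivial non-uniqueness. The ensemble is

$$R(x)=\sum_E P(E)\,T(x|\theta,E),\qquad T(x|\theta,E)=\prod_{v}\theta_v(x_v)\prod_{uv\in E}\frac{\theta_{uv}(x_u,x_v)}{\theta_u(x_u)\theta_v(x_v)},$$

where $T=0$ if some $\theta_v(x_v)=0$.

An *instance* consists of complete observations $x^1,\dots,x^N$ and rational current parameters $\beta,\theta^0$ that give them positive probability. The E step assigns to observation $t$ the posterior

$$q_t(E)\propto\prod_{uv\in E}g^t_{uv},\qquad g^t_{uv}=\beta_{uv}\frac{\theta^0_{uv}(x^t_u,x^t_v)}{\theta^0_u(x^t_u)\theta^0_v(x^t_v)}.$$

We call $g^t_{uv}$ the *conductance* of $uv$ in observation $t$. The M step updates $\beta$ and $\theta$ separately, and the first problem is concave in $\log\beta$. Our subject is the second, the maximization over $\Theta$ of

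$$F(\theta)=\sum_{t=1}^N\sum_E q_t(E)\log T(x^t|\theta,E).\tag{1}$$

Since $e^F$ is continuous, the maximizers form a nonempty compact set.

Let $N_v(j)$ be the number of observations with $x_v=j$. Let $C_{uv}(ij)$ be the sum of $q_t(uv\in E)$ over the observations with $x_u=i$, $x_v=j$. These counts are rational and computable in polynomial time by the Matrix tree theorem. Wherever $F$ is finite,

$$F(\theta)=\sum_{uv,i,j}C_{uv}(ij)\log\theta_{uv}(ij)+\sum_{v,j}\Big(N_v(j)-\sum_{u,i}C_{uv}(ij)\Big)\log\theta_v(j),\tag{2}$$

with terms of coefficient zero omitted. We shall need one elementary fact.

**Lemma 1** *A nonnegative table whose row and column sums are bounded by the distributions $\theta_u$ and $\theta_v$ can be increased entrywise to a table with exactly these marginals.*

*Proof.* The row deficits $a(i)$ and the column deficits $b(j)$ have the same total $s$. If $s>0$, add $a(i)b(j)/s$ to cell $ij$. ∎

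## 3 Spare values and convexity

A value of a variable is *spare* if it does not occur in the data.

**Theorem 2** *If every variable has a spare value, then the M step reduces to maximizing a linear function over a convex set, and every local maximum of $F$ with finite value is global.*

*Proof.* Relax the constraints defining $\Theta$ to

$$\sum_j\theta_v(j)\le1,\qquad \sum_j\theta_{uv}(ij)\le\theta_u(i),\qquad\sum_i\theta_{uv}(ij)\le\theta_v(j).\tag{3}$$

Any nonnegative solution of (3) can be completed to a point of $\Theta$. We put the missing mass of each $\theta_v$ on a spare value and then apply lemma 1. The first operation leaves (2) unchanged, and the second cannot decrease it. So the relaxation is exact.

In the relaxation we may discard the spare values and the cells of count zero. In the logarithms of the remaining parameters, (2) is linear and (3) is convex. This is a geometric program.

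Now suppose that $-\infty<F(\theta)<F(\theta')$. By continuity we may take $\theta'$ strictly positive. For $0<\alpha<1$, the entrywise product $\theta^{1-\alpha}(\theta')^{\alpha}$ satisfies (3), by Hölder's inequality. Its completion has value at least $(1-\alpha)F(\theta)+\alpha F(\theta')>F(\theta)$. It also tends to $\theta$ as $\alpha\to0$, because the added mass tends to zero. Hence $\theta$ is not a local maximum. ∎

A geometric program also appears in tree-reweighted inference [Globerson and Jaakkola, 2007]. The proof shows that the only obstacle to convexity is the requirement that the observed values of a variable have total probability exactly one. We now turn this requirement into a way of writing equations.

## 4 Linear constraints inside the M step

**Constants and losses.** A *constant* is a binary variable that equals 1 in every observation. For a constant $k$ we write $\theta_k$ for $\theta_k(1)$, and we always take $\theta^0_k=1/6$.

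**Lemma 3** *Let $k$ be a constant, let $\theta^0_v(j)\ge1/6$ for all $j$, and let $g(1),\dots,g(r_v)\ge0$ be rational and not all zero. Then $\beta_{kv}$ and $\theta^0_{kv}$ can be chosen so that $g^t_{kv}=g(x^t_v)$ for all $t$.*

*Proof.* Take $\beta_{kv}=\sum_jg(j)\theta^0_v(j)$ and $\theta^0_{kv}(1j)=g(j)\theta^0_v(j)/(6\beta_{kv})$. This row sums to $1/6$, so the other row, which is determined by $\theta^0_v$, is nonnegative. ∎

Our instances have a constant $o$, the *root*, joined to every other variable with conductance 1. Direct every tree away from $o$, and split the counts according to the direction of the edge. Then

$$F=N\log\theta_o+\sum_{u\to v}\sum_i\Big[\sum_jC_{u\to v}(ij)\log\theta_{v|u}(j|i)\Big].$$

Each bracket is largest when $\theta_{v|u}(\cdot|i)$ is proportional to its counts. Let $\Gamma$ be the sum of these largest values. The *loss* of an edge is the total shortfall of its brackets, and is nonnegative. The M step minimizes

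$$\mathcal L=\Gamma-F=-N\log\theta_o+\sum_{\text{edges}}\text{loss}.$$

A *literal* is a variable together with one of its observed values. We write $\theta_a$ for the probability of the literal $a$, and put

$$d(a,b)=(\log\theta_a-\log\theta_b)_+\ \ge\ (\theta_a-\theta_b)_+ .$$

We may assume that all $\theta_a>0$, since otherwise $F=-\infty$.

**Lemma 4** *Fix the one-variable marginals.*

*(i) Suppose only one cell of an edge has positive count, the cell of the literals $a,b$. Then the least loss of the edge is $C_{a\to b}\,d(a,b)+C_{b\to a}\,d(b,a)$. It is attained exactly when that cell equals $\min(\theta_a,\theta_b)$.*

*(ii) If $\theta_o\le\theta_v(j)$ for all observed $j$, then exactly one table gives the edge $ov$ loss zero.*

*Proof.* In (i) the loss strictly decreases with the cell, which can reach $\min(\theta_a,\theta_b)$ by lemma 1. In (ii), zero loss means that the row $x_o=1$ is $\theta_o$ times the normalized counts. The other row is then determined, and is nonnegative. ∎

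Let $H_t$ be the graph on $V\setminus\{o\}$ of the edges with positive conductance in observation $t$. The components of $H_t$ meet only through $o$, so $q_t$ is a product over these components.

**Sum systems.** A *sum system* has unknowns $\xi_k\ge1/6$ and equations, each stating that two or three distinct unknowns sum to 1. Every unknown occurs in some equation, so $\xi_k\le5/6$. The equations $\xi+\xi'=1$ and $\xi'+\xi''=1$ make $\xi''$ a copy of $\xi$, so we may also write equations with repeated unknowns. An example is the *anchor*

$$\xi_1+\xi_1=1,\qquad\xi_2+\xi_2+\xi_2=1,\qquad\xi_1+\xi_2+\xi_3=1,\qquad\xi_3+\xi_4=1,$$

whose equations have the unique real solution $(\frac12,\frac13,\frac16,\frac56)$.

**Theorem 5** *Let a sum system have a nonempty solution set $L$, and let $c_k$ be integers. In polynomial time one can construct an instance with $N=3$, all $r_v\le3$, a constant $k$ for each unknown, and $n$ linear in the number of equations, such that:*

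*(i) the map $\theta\mapsto(\theta_k)_k$ is a homeomorphism from the maximizers of $F$ onto the maximizers of $\sum_kc_k\log\xi_k$ on $L$;*

*(ii) $\max F=\lambda+\epsilon\max_L\sum_kc_k\log\xi_k$.*

*Here $\epsilon>0$ is rational and $\lambda$ is a rational combination of logarithms of rationals. Both are produced by the construction.*

We use the following form of Hoffman's error bound [Cook et al., 1986]. Let $A$ be an integer matrix with $p$ columns and all subdeterminants at most $\Delta$ in absolute value, and let $Az\le b$ be feasible. Then any point that violates each inequality by at most $\delta$ is within $p\Delta\delta$ of a solution, in the maximum norm.

*Proof.* **The instance.** We first enlarge the system. For each $k$ with $c_k\ne0$, add an equation $e_k$: $\xi_k+\xi_{k'}=1$ with $k'$ new, and add a new anchor. Let $k^*$ be the unknown of that anchor with value $5/6$ if $c_k>0$, or with value $1/6$ if $c_k<0$. Then add $M$ further anchors, where $M$ is an absolute constant chosen below. Every solution extends uniquely to the enlarged system.

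The variables are the root, a constant for each unknown, and a variable $e$ for each equation, with one value for each of its terms. The data are $x^t_e=\min(t,r_e)$ for $t=1,2,3$, and $\theta^0_e$ is uniform. Besides the root edges there are two kinds of edge, both supplied by lemma 3.

- A *tie* joins $e$ to its $j$-th unknown $k(e,j)$. Its conductance is 1 when $x_e=j$, and 0 otherwise.
- A *force edge* joins $e_k$ to $k^*$. Its conductance is $g_k\in(0,1]$ when $x_{e_k}=1$, and 0 otherwise.

The ties in $H_t$ form disjoint stars centered at the unknowns. Force edges appear only in $H_1$, where the one for $k$ joins the stars of $k$ and $k^*$. Thus no component contains two force edges.

The trees have total weight at most $n^n$. The star at $o$ has weight 1, and so does any tree obtained from it by reattaching one vertex through a tie of $H_t$. Hence each edge $o\to k$, and each direction of each tie, has count at least $n^{-n}$. In the last $M$ anchors the components have bounded size, so there these counts are at least an absolute constant $\kappa_0>0$.

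**The force conductances.** Put

$$B=(3n)^{3n+1},\qquad \epsilon=\frac1{96\,B\,n^{2n}(1+\|c\|_1)}.$$

We want the count $\epsilon|c_k|$ on $k^*\to e_k$ if $c_k>0$, and on $e_k\to k^*$ if $c_k<0$. Consider the spanning trees of the component of this edge together with $o$, using only edges of positive conductance. Let $Z_0$, $Z_+$ and $Z_-$ count those that omit the edge, use it in the wanted direction, and use it in the other direction. These are positive integers with sum at most $n^n$, computable by the directed Matrix tree theorem. The wanted direction has count

$$\frac{g_kZ_+}{Z_0+g_k(Z_++Z_-)}.$$

This increases from 0 to at least $n^{-n}$ as $g_k$ goes from 0 to 1. Equating it to $\epsilon|c_k|$ gives a linear equation with a rational solution $g_k\in(0,1]$. The counts of all force edges, in both directions, then total at most $n^n\epsilon\|c\|_1$.

**A lower bound on $\mathcal L$.** By lemma 4(i),

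$$\mathcal L\ \ge\ G:=-3\log\theta_o+\Pi+\Phi .\tag{4}$$

Here $\Pi$ sums the terms $C_{a\to b}\,d(a,b)$ over the ties and the edges $o\to k$, and $\Phi$ sums them over the force edges. Call the marginals *exact* if

$$\theta_o=\tfrac16,\qquad\theta_e(j)=\theta_{k(e,j)},\qquad\theta_k\ge\tfrac16\qquad\text{for all }e,j,k.\tag{5}$$

Since $\sum_j\theta_e(j)=1$, exact marginals correspond bijectively to points $\xi\in L$. For them $\Pi=0$, and $d$ vanishes on the unwanted direction of each force edge. Therefore

$$G=3\log6+\epsilon\sum_{k:\,c_k\neq0}c_k(\log\xi_{k^*}-\log\xi_k).\tag{6}$$

For exact marginals, exactly one choice of tables attains equality in (4). Indeed, lemma 4(ii) fixes the root tables. Lemma 4(i) fixes one cell of each $2\times2$ force table. It also fixes a cell of each tie table that exhausts one of its two rows.

**Minimizers of $G$ are exact.** Take any marginals, and let $\delta$ be their largest violation of (5). Consider one of the last $M$ anchors, with $s$ its unknown of value $1/6$. The residual of an equation $e$ at the point $(\theta_k)_k$ is at most $\sum_j|\theta_e(j)-\theta_{k(e,j)}|$. The anchor's equations have a unique solution, so for an absolute constant $B_0\ge1$,

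$$(\theta_o-\tfrac16)_+\ \le\ (\theta_o-\theta_s)_++B_0\sum_{\text{ties }ab\text{ of the anchor}}|\theta_a-\theta_b|.$$

This anchor thus contributes at least $(\kappa_0/B_0)(\theta_o-\frac16)_+$ to $\Pi$. Choosing $M\ge72B_0/\kappa_0$ gives $\Pi\ge72(\theta_o-\frac16)_+$. By convexity, $-3\log\theta_o\ge3\log6-18(\theta_o-\frac16)$. The lower bound on the counts gives $\delta\le|\theta_o-\frac16|+n^n\Pi$. Together these yield

$$-3\log\theta_o+\Pi\ \ge\ 3\log6+18\,|\theta_o-\tfrac16|+\frac\Pi2\ \ge\ 3\log6+\frac{\delta}{2n^n}.\tag{7}$$

The conditions (5) and $\sum_j\theta_e(j)=1$ involve at most $3n$ coordinates, with coefficients in $\{0,\pm1\}$. The error bound therefore gives exact marginals $\theta'$ at some distance $\rho\le B\delta$.

Each $d(a,b)$ is larger at $\theta'$ than at $\theta$ by at most $24\rho$. If $\rho\le1/12$, this holds because all the probabilities involved are at least $1/12$. If $\rho>1/12$, it holds because $d(a,b)\le\log6<2$ at $\theta'$. Consequently

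$$\Phi(\theta)\ \ge\ \Phi(\theta')-24B\delta\,n^n\epsilon\|c\|_1\ \ge\ \Phi(\theta')-\frac{\delta}{4n^n}.$$

Adding (7) gives $G(\theta)\ge G(\theta')+\delta/(4n^n)$.

So the minimizers of $\mathcal L$ are the exact marginals that minimize (6), each with its unique tables. This proves (ii), with $\lambda=\Gamma-3\log6-\epsilon\sum c_k\log\xi_{k^*}$. The map in (i) is a continuous bijection from a compact set, hence a homeomorphism. ∎

## 5 Universality

Theorem 5 provides linear constraints and logarithms with coefficients of either sign. A nonlinear constraint comes from the identity $ps+q(p+q+s)=(p+q)(q+s)$ for the gaps between four points on a line. Identities of this type are a known source of non-isolated critical points for products of linear forms [Cohen et al., 2011]. We choose the gaps so that the maxima lie on a parabola.

**Lemma 6** *For $a,b\in[-1,1]$, the function*

$$\Psi(a,b)=\log\frac{(6+a)(20+9a+b)(4+a)(30+11a+b)}{(5+a)^2(24+10a+b)^2}$$

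*satisfies $\Psi\le0$, with equality if and only if $b=a^2$.*

*Proof.* Let $X=(6+a)(20+9a+b)$ and $Y=(4+a)(30+11a+b)$, both positive. Expanding gives

$$X+Y=2(5+a)(24+10a+b),\qquad X-Y=2(b-a^2).$$

Hence $e^\Psi=4XY/(X+Y)^2=1-(X-Y)^2/(X+Y)^2$. ∎

**Theorem 7 (Universality)** *Let $S\subseteq[-1,1]^m$ be a nonempty set defined by finitely many polynomial equations and weak inequalities with rational coefficients. There is an instance with $N=3$ and all $r_v\le3$ for which*

$$\theta\mapsto\big(6\theta_1(1)-2,\ \dots,\ 6\theta_m(1)-2\big)$$

*is a homeomorphism from the set of maximizers of $F$ onto $S$.*

*Proof.* We store a number $a$, called a *signal*, as the unknown $\xi=(2+a)/6$ of a sum system. Then $\xi\ge1/6$ means $a\ge-1$, and a three-term equation means $a+b+c=0$. An anchor supplies the signals 0 and 1. We can therefore negate, add and halve signals. We store the negative of every signal, which confines all signals to $[-1,1]$.

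For integers $n_i$ and $2^K\ge\sum|n_i|$, the signal $b=2^{-K}\sum n_ia_i$ can be built from the binary expansions of the $n_i$, with all partial results in $[-1,1]$. We impose $b=0$ by an equation, or $b\ge0$ by storing $b-1$. This expresses every rational linear constraint on signals.

Suppose for the moment that we may also impose *squarings* $b=a^2$. The formula $ab=(\frac{a+b}2)^2-(\frac{a-b}2)^2$ then builds every monomial in the first $m$ signals without leaving $[-1,1]$. The definition of $S$ is linear in these monomials. We obtain a sum system and a list of squarings whose common solutions project bijectively onto $S$.

It remains to move the squarings into the objective. For each of them, consider the six linear factors $\ell$ in $\Psi(a,b)$. Each satisfies $|\ell/\ell(0,0)-1|\le1/2$ on $[-1,1]^2$. We may therefore store the signal $2\ell/\ell(0,0)-2$, whose unknown is $\xi=\ell/(3\ell(0,0))$. Give these six unknowns the coefficients $1,1,1,1,-2,-2$. The coefficients sum to zero and $\Psi(0,0)=0$, so the six terms $c_k\log\xi_k$ add up to $\Psi(a,b)$. Give all other unknowns coefficient zero.

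By lemma 6, $\sum c_k\log\xi_k\le0$ on the solution set $L$ of the sum system, with equality exactly when all the squarings hold. Now apply theorem 5. ∎

**Corollary 8** *With three observations of variables with at most three values, the set of maximizers of $F$ can be:*

*(i) homeomorphic to any nonempty finite simplicial complex;*

*(ii) a set of $2^{\Omega(n)}$ isolated points;*

*(iii) a single point that cannot be expressed by radicals.*

*Proof.* For (i), take $a_i\ge0$, $\sum a_i=1$, and $\prod_{i\in\sigma}a_i=0$ for every non-face $\sigma$. For (ii), take $a_i^2=a_i$ for $i\le m$, which needs $n=O(m)$ variables. For (iii), take $a^5-4a+2=0$. This polynomial has one root in $[-1,1]$. It is irreducible by Eisenstein's criterion and has exactly three real roots, so its Galois group is $S_5$. ∎

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP. It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $a=1$, $a+b=c$ and $ab=1$ has a solution in $[\frac12,2]^m$ [Abrahamsen et al., 2018].

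**Theorem 9** *Given an instance and a rational combination $\lambda$ of logarithms of positive rationals, deciding whether $\max F\ge\lambda$ is $\exists\mathbb R$-complete. This holds even for $N=3$ and all $r_v\le3$.*

*Proof.* For hardness, rescale the system just cited into $[-1,1]^m$ and apply the construction of theorem 7, which takes polynomial time. If $L$ is empty, which linear programming detects, then so is $S$. Otherwise theorem 5(ii) shows that $\max F\ge\lambda$ if and only if $S\ne\emptyset$.

For membership, clear the denominators of the coefficients in (2) and in $\lambda$. The condition $F\ge\lambda$ becomes the positivity of the literals and of the counted cells, together with one inequality between monomials whose exponents are written in binary. Repeated squaring expresses this by a system of polynomial size. ∎

## 6 Binary variables and positive parameters

The instances above have three-valued variables, zeros in $\theta^0$ and constant columns in the data. They also ask for high precision. None of these features is needed for NP-hardness or for multiple local maxima.

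Call an instance *regular* if all variables are binary, both values of each variable occur in the data, and all $\beta_{uv}$ and all entries of $\theta^0$ are positive.

**Theorem 10** *(i) There are constants $c>0$ and $N$ such that, for regular instances with $N$ observations, it is NP-hard to find $\theta$ with $F(\theta)\ge\max F-cn$.*

*(ii) For infinitely many $n$ there is a regular instance with $2^{(n-1)/5}$ local maxima, such that any path between two of them passes through a point lower than all of them.*

The uniform parameters are always within $Nn\log2$ of the optimum, so the order of the error in (i) is the largest possible.

We reduce from maximum cut. There is $\gamma>0$ such that it is NP-hard to find a cut within $\gamma\nu$ edges of the maximum in a cubic graph with $\nu$ vertices [Alimonti and Kann, 2000].

*Proof.* We build an instance with two observations and then make it regular. Terms $o(1)$ refer to $\epsilon\to0$ and do not depend on the graph.

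**The instance.** Besides the root, each vertex $u$ has a *gadget* of five binary variables. Two are constants $m_1,m_2$. The others, $u,v_1,v_2$, equal $t$ in observation $t$. The non-root edges are as follows.

- The edge $m_jv_j$ has conductance $1/4$ in observation $j$ and 1 in the other.
- The edge $uv_j$ has conductance $\epsilon$ in observation $j$ and 0 in the other.
- For each ordered pair $(u,u')$ of adjacent vertices there is a further constant $z$. It is joined to $u$ in observation 1 only, and to $u'$ in observation 2 only, each time with conductance $\epsilon^2$.

For $uv_j$, take $\theta^0_u$ uniform and $\theta^0_{v_j}(j)=3/4$, with a zero in the cell where neither variable equals $j$. Lemma 3 supplies the other edges.

The components of $H_t$ have bounded size, and all gadgets have the same counts. These counts are invariant under *mirroring*, which exchanges the two indices $j$ and the two values of $u,v_1,v_2$.

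In the triangle $o,m_j,v_j$, with conductance $g$ on $m_jv_j$, each direction of that edge has probability $g/(1+2g)$. So each direction has count $\frac16+o(1)$ for $v_j=j$, and $\frac13+o(1)$ for the other value. For $g=1/4$, the trees of the triangle weigh $3/2$, and its two-component forests separating $v_j$ from $o$ weigh $5/4$. So $u\to v_j$ has count $(\frac56+o(1))\epsilon$. Likewise $v_j\to u$ has count $(1+o(1))\epsilon$, and each direction of an edge $uz$ has count $(1+o(1))\epsilon^2$.

**A gadget has two preferred states.** Let $\Lambda$ be the loss of the four edges $m_jv_j,uv_j$ of a gadget, and let $\Lambda^*$ be its infimum. The edges $m_jv_j$ have loss zero for $\theta_{m_j}=1$ and a suitable $\theta_{v_j}(j)=\frac13+o(1)$. Taking also $\theta_u(1)=\theta_{v_1}(1)$ shows that

$$\Lambda^*\le(\tfrac56+o(1))\,\epsilon\log2.$$

Call the gadget *good* if $\Lambda\le\Lambda^*+10\epsilon^2$. In a good gadget the edges $m_jv_j$ lose $O(\epsilon)$. This forces $\theta_{m_j|v_j}(1|\cdot)\to1$ and $\theta_{v_j|m_j}(j|1)\to\frac13$. Hence $\theta_{m_j}\to1$ and $\theta_{v_j}(j)\to\frac13$. Lemma 4(i) now gives

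$$\Lambda/\epsilon\ \ge\ (\tfrac56-o(1))\big(|\log3\theta_u(1)|+|\log3\theta_u(2)|\big)-o(1).$$

The sum of absolute values has minimum $\log2$, attained only at $\theta_u(1)\in\{\frac13,\frac23\}$, and it diverges at 0 and 1. So in a good gadget $\theta_u(1)$ is within $o(1)$ of $\frac13$ or $\frac23$, and every literal has probability at least $1/4$.

**Cuts.** By lemma 4(i), the least loss of the edges $uz$ and $zu'$ is

$$(1+o(1))\,\epsilon^2\,|\log\theta_u(1)-\log\theta_{u'}(2)|.$$

Put $\kappa=2\epsilon^2\log2$, and let $U(s)$ be the number of edges left uncut by a bipartition $s$. Fix one gadget setting with $\Lambda\le\Lambda^*+\epsilon^3$. Define $\theta^s$ by using this setting on one side of $s$ and its mirror image on the other, with $\theta_z=\theta_u(1)$ and $\theta_o=1/4$. Choose the remaining tables by lemma 4, so that the root edges lose nothing. Then

$$\mathcal L(\theta^s)\le\nu\Lambda^*+\kappa\big(U(s)+o(1)\nu\big)+2\log4.\tag{8}$$

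Conversely, given $\theta$, let $s(\theta)$ classify the vertices by whether $\theta_u(1)<1/2$. A gadget that is not good has excess loss above $10\epsilon^2>3\kappa$, which pays for its three graph edges. Therefore

$$\mathcal L(\theta)\ge\nu\Lambda^*+\kappa\big(U(s(\theta))-o(1)\nu\big).\tag{9}$$

Fix a small rational $\epsilon$ for which both $o(1)$ terms are below $\gamma/4$. For large $\nu$, every $\theta$ with

$$F(\theta)\ge\max_sF(\theta^s)-\kappa\gamma\nu/4\tag{10}$$

then yields a cut within $\gamma\nu$ of the maximum. Here $n=8\nu+1$.

**Local maxima.** For (ii), omit the variables $z$, so that $n=5\nu+1$. The analysis of a gadget still applies, and $\min\mathcal L\le\nu\Lambda^*+2\log4$. Given $\theta_o$, the gadgets with their root edges are independent copies of one problem, so at an optimum they have equal losses. For large $\nu$ they are therefore all good.

Thus no maximizer lies on any of the *walls* $\theta_u(1)=1/2$. Mirroring gadgets independently gives a maximizer in each of the $2^\nu$ regions cut out by the walls.

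**Making the instance regular.** Let $\eta>0$. Repeat each observation $\lceil1/\eta\rceil$ times, and add one observation in which all variables equal 2. Give the missing edges independent tables and a tiny weight. Mix $\theta^0$ with a tiny amount of the uniform parameters. Perturbations of polynomial bit length suffice to keep every $q_t(E)$ at least $1-\eta/2$ times its old value.

The new objective, rescaled to total weight 2, then has the form

$$\tilde F=(1-\eta)F+\eta F',$$

where $F'$ is a nonnegative combination of terms $\log T(x|\theta,E)$ of total weight 2. We have $F'\le0$ everywhere, and $F'\ge-2n\log(1/\mu)$ when all entries of $\theta$ are at least $\mu$.

For (i), extend $\theta^s$ by independent tables and mix it with the uniform parameters in proportion $4\mu$. The entries of $\theta^s$ that enter $F$ come from a fixed finite set of positive numbers, so $F$ changes by $O(\mu n)$. Choose the constant $\mu$ small, then $\eta$, then $c$. Any $\theta$ within $cn$ of the new optimum then satisfies (10).

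For (ii), fix $n$. Each region contains a strictly positive point at which $F$ exceeds its maximum on the walls. For small $\eta$ the same holds for $\tilde F$. The maximum of $\tilde F$ over each closed region is then attained off the walls, and is a local maximum. ∎

## 7 The E step with incomplete observations

When entries are missing, the E step needs the conditional probabilities of the unobserved variables. One observed variable does not change the distribution of $E$, so these probabilities can then be estimated by sampling trees. Two observed variables already rule out any useful estimate. This also settles the question about marginals left open by [Selvam et al., 2023]. The reduction adapts the forbidden pairs construction of [Gabow et al., 1976].

**Theorem 11** *For ensembles over binary variables, it is NP-hard to distinguish whether $R(x_w=1\mid x_u=x_v=1)$ is at least $1-2^{-n}$ or at most $2^{-n}$.*

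*Proof.* Given a 3-CNF formula with $m$ clauses, take vertices $z_0,\dots,z_m$. For each literal occurrence in clause $i$, add a path from $z_{i-1}$ to $z_i$. It has one inner vertex for each occurrence of the opposite literal, and one more. Join the two vertices belonging to each opposite pair by a *conflict edge*. The conflict edges form a matching.

Let $\nu$ be the number of vertices, and give every variable the value 1 with probability $p=\nu^{-3\nu}$. Path edges have weight 1 and force their ends to be equal. Conflict edges have weight $\nu^{4\nu}$ and independent tables. Let $\pi$ be the probability that the tree path from $z_0$ to $z_m$ has no conflict edge. Such a path selects one literal in each clause.

If the formula is satisfiable, some such path selects only true literals. Together with all the conflict edges it forms a forest, which extends to a tree of maximum weight. So $\pi\ge\nu^{-\nu}$. If the formula is unsatisfiable, every such path contains both ends of a conflict edge, which the tree must then omit. So $\pi\le\nu^\nu/\nu^{4\nu}=p$.

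Glue two copies of the graph at $z_0=w$, and let $u,v$ be the two copies of $z_m$. The trees in the two copies are independent. Given $x_u=x_v=1$, the odds of $x_w=1$ are therefore

$$\frac{p\,(\pi+(1-\pi)p)^2}{(1-p)(1-\pi)^2p^2}.$$

They are at least $\pi^2/p\ge\nu^\nu$ in the satisfiable case, and at most $4p/(1-p)^3\le\nu^{-\nu}$ in the other. Finally, $n=2\nu-1$ and $\nu\geq4$, so $\nu^\nu\ge2^n$. ∎

## 8 Discussion

The tractability of ensembles of trees does not extend to their M step. Its maximum need not be unique, need not be expressible by radicals when it is unique, and cannot be approximated well unless P = NP.

Theorem 2 offers a way around this. Adding one unused value to every variable gives a model that contains the original one, has the same determinant formula for the likelihood, and has a convex M step. The price is that the fitted ensemble may put mass on the added values. By theorem 10, no efficient procedure can always remove that mass and stay near the optimum of the original M step, unless P = NP.

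Our lower bounds concern a single step from worst-case current parameters. They do not prevent generalized EM from making progress, and they do not determine the complexity of maximizing the likelihood itself over $\beta$ and $\theta$. We also do not know whether exact universality holds for binary variables, or for strictly positive current parameters.
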